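\documentclass[notitlepage,aps,nofootinbib,onecolumn,prl]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{All-Pay Auctions with General Forfeits:\\ An Existence Threshold and a Revenue Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many contests can be modelled as auctions in which the winner pays their bid and each loser forfeits an amount that depends on their own bid. We study such auctions with symmetric, risk-neutral bidders, continuous monotone valuations, and affiliated signals that have a smooth positive density on a cube. We show that there is a threshold $\beta^*\in[0,\infty]$ such that the auction in which losers forfeit $\beta$ times their bid has a symmetric increasing equilibrium if and only if $\beta\le\beta^*$. Revenue in this equilibrium is strictly increasing in $\beta$ unless the signals are independent, and every value of $\beta^*$ occurs. These results rest on two comparisons for nonlinear forfeits, neither of which assumes single crossing. If some forfeit of slope at least $\beta$ has an increasing equilibrium, then so does every forfeit of slope at most $\beta$. Among forfeits that have such an equilibrium, a pointwise larger one collects at least as much from every type.

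\vspace{5mm}
\noindent\textit{Keywords:} All-pay Auction, Affiliation, Monotone Equilibrium, Revenue Ranking
\end{abstract}

\maketitle

\section{1.~Introduction}

Sealed-bid auctions differ in what they ask of the losers. In a first-price auction the losers pay nothing. In an all-pay auction they pay their whole bid, which makes it a standard model of lobbying \cite{Baye} and of other contests with sunk expenditure. Many contests lie between these two formats, because part of a losing outlay can be recovered. Others lie beyond them, because defeat brings a further penalty.

Milgrom \& Weber \cite{MW} showed that the first-price auction has a symmetric increasing equilibrium when signals are affiliated. Amann \& Leininger \cite{AL} and Krishna \& Morgan \cite{KM} compared it with the all-pay auction. Under an extra single-crossing condition, which limits the strength of affiliation, Krishna \& Morgan proved that the all-pay auction also has an increasing equilibrium and raises at least as much revenue.

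Kang \& Unwin \cite{KU} connected the two formats by letting losers forfeit a fraction $\beta\in[0,1]$ of their bid. They derived the bidding function, stated that it is always an equilibrium, and showed that revenue is largest at $\beta=1$ when the conditional density of the highest rival signal increases with the bidder's own signal. As we explain below, this hypothesis holds only for independent signals, and the equilibrium statement can fail for every $\beta>0$. They left open the case $\beta>1$ and the treatment of general forfeit functions.

Here we show, under affiliation and regularity assumptions alone, that the values of $\beta\ge0$ admitting an increasing equilibrium form a closed interval starting at zero. Revenue rises strictly along this interval unless signals are independent. Its endpoint $\beta^*$ can lie anywhere in $[0,\infty]$, so the classic all-pay auction has no special status. The underlying comparisons apply to continuous non-decreasing forfeits, including logarithmic, polynomial, capped and exponential ones.

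Our revenue comparison is an application of the linkage principle of \cite{MW,KM}. The main new step is the comparison for existence. Monotone equilibria are usually obtained from sufficient conditions of single-crossing type, as in Athey \cite{Athey}. For all-pay auctions with correlated signals see Siegel \cite{Siegel}, Lu \& Parreiras \cite{LP} and He, Sun \& Xu \cite{HSX}. We instead deduce the global incentive constraints of one auction from those of another. Non-monotone equilibria of the classic all-pay auction have been studied by Rentschler \& Turocy \cite{RT} for two bidders with discrete signals, and by Chi, Murto \& V\"alim\"aki \cite{CMV} for binary signals. The latter find that the usual revenue ranking can then be reversed. Our revenue results concern increasing equilibria only.

Section 2 sets out the model and the earlier results. Section 3 ranks general forfeits by revenue, and Section 4 shows that existence passes from steeper forfeits to flatter ones. Section 5 establishes the threshold and gives examples, and Section 6 concludes. Where the text gives only a sketch, the complete proof is in an appendix.

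\section{2.~Background: Auctions with Affiliated Signals}

There are $n\ge2$ symmetric, risk-neutral bidders and one object. Bidder $i$ observes a signal $X_i\in[0,1]$ and has value $V_i$. The joint density of the signals is symmetric, strictly positive and continuously differentiable on $[0,1]^n$. It is also affiliated, meaning that its logarithm is supermodular. Let $Y_1=\max_{j\ne1}X_j$ and
\[
v(x,y)=\mathbb E[V_1\mid X_1=x,\ Y_1=y],\qquad u(t)=v(t,t),\qquad \bar v=v(1,1).
\]
We assume that $v$ is non-negative, continuous and non-decreasing in each argument, and that $u$ is strictly increasing. These assumptions hold throughout the paper.

Write $f(y|x)$ and $F(y|x)$ for the density and distribution function of $Y_1$ given $X_1=x$. The density is continuous, and it is positive for $0<y<1$. It is an integral of the conditional density of the rivals' signals over a set that does not depend on $x$. Hence $\partial_xf$ is continuous, and there is a constant $K$ with
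\begin{equation}\label{K}
|\partial_xf(y|x)|\le Kf(y|x),\qquad\text{so that}\qquad f(y|x)\le \exp(K|x-t|)\,f(y|t).
\end{equation}
We abbreviate
\[
g(t)=f(t|t),\qquad G(t)=F(t|t),\qquad \lambda(t)=-\partial_xF(t|x)\big|_{x=t}.
\]
Affiliation enters through the following standard fact \cite{MW}.

\begin{lemma}[MW]
For $x<t$, the ratio $f(y|x)/f(y|t)$ is non-increasing in $y\in(0,1)$. Consequently $F(y|x)$ and $F(y|x)/f(y|x)$ are non-increasing in $x$.
\end{lemma}

Using this lemma, and integrating the first bound in eq.~\eqref{K} over $[0,t]$ and over $[t,1]$, we obtain
\begin{equation}\label{lam}
G'=g-\lambda,\qquad 0\le\lambda\le K\min\{G,1-G\}.
\end{equation}
The two closest earlier results, from \cite{KM} and \cite[Thm.~4]{KU}, are as follows.

\begin{theorem}[KM]
If $v(x,y)f(y|x)$ is increasing in $x$ for every $y$, then the all-pay auction has a symmetric increasing equilibrium, whose revenue is at least that of the first-price auction.
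\end{theorem}

\begin{theorem}[KU]
If $f(y|x)$ is increasing in $x$, then the revenue from forfeiting a fraction $\beta\in[0,1]$ of each losing bid is at most the revenue at $\beta=1$.
\end{theorem}

Every $f(\cdot|x)$ integrates to one, so the hypothesis of Theorem 2 forces $f(y|x)$ to be constant in $x$. Then $\lambda\equiv0$, the signals are independent (see Appendix B), and eq.~\eqref{pay} below shows that all fractions give the same revenue. We assume neither this hypothesis nor that of Theorem 1.

\section{3.~Auctions with General Forfeits}

A \emph{forfeit function} is a continuous non-decreasing map $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Bids are non-negative, and the payoff of bidder $i$ is
\[
W_i=\begin{cases}V_i-b_i & b_i>\max_{j\ne i}b_j,\\ -\phi(b_i) & b_i<\max_{j\ne i}b_j,\end{cases}
\]
with ties broken uniformly at random. An \emph{increasing equilibrium} is a strictly increasing $\alpha:[0,1]\to[0,\infty)$ such that $\alpha(x)$ is optimal for each type $x$ when all rivals use $\alpha$. The bid of the single type $0$ is immaterial, and we take $\alpha(0)=\alpha(0+)$.

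Suppose the rivals use a strictly increasing $\alpha$. Let $L=\phi\circ\alpha$ be the payment on losing and $D=\alpha-L$ the extra payment on winning. A bidder of type $x$ who bids $\alpha(z)$ obtains
\[
\Pi(z,x)=\int_0^zv(x,y)f(y|x)\dd y-L(z)-D(z)F(z|x).
\]
The expected payment of a type who follows $\alpha$ is $e=G\alpha+(1-G)L$. In terms of $e$, the first-order condition at $z=x$ integrates to
\begin{equation}\label{pay}
e(x)=\int_0^x\big[u(t)g(t)-\lambda(t)D(t)\big]\dd t .
\end{equation}
We call a continuous, strictly increasing $\alpha:[0,1]\to[0,\infty)$ that satisfies eq.~\eqref{pay} a \emph{candidate}. The next lemma justifies working with candidates.

\begin{lemma}
Let $\phi$ be a forfeit function.
\begin{enumerate}
\item[(i)] Every increasing equilibrium is a candidate and satisfies $\alpha\le\bar v$. Changing $\phi$ above $\bar v$ does not change the set of increasing equilibria.
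\item[(ii)] A candidate is an equilibrium if and only if $\Pi(z,x)\le\Pi(x,x)$ for all $z,x\in(0,1)$.
\item[(iii)] There is at most one candidate, and there is exactly one if $\phi$ is Lipschitz.
\item[(iv)] Any Bayes--Nash equilibrium, possibly mixed or asymmetric, in which the highest signal wins almost surely coincides almost surely with an increasing equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

The forfeit affects the right-hand side of eq.~\eqref{pay} only through $D$. This leads to a ranking of the expected revenue $n\,\mathbb E[e(X_1)]$.

\begin{theorem}
Suppose the forfeit functions $\phi_+$ and $\phi_-$ both have increasing equilibria, and $\phi_+\ge\phi_-$ on $[0,\bar v]$. Then $e_+(x)\ge e_-(x)$ for every $x$. If also $\phi_+>\phi_-$ on $(0,\bar v]$ and the signals are not independent, then $\phi_+$ raises strictly more revenue.
\end{theorem}
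\begin{proof}[Proof sketch]
At a given expected payment $e$, a larger forfeit means a lower bid and a lower $D$. By eq.~\eqref{pay} it therefore means a larger $e'$. The bound \eqref{lam} makes the equation Lipschitz in $e$, so the solutions are ordered. The full proof is in Appendix B.
\end{proof}

Economically, a high type who imitates a lower one loses more often than the lower type does, since their rivals tend to be stronger. Moving payments from winning to losing makes such imitation less attractive, and so it reduces information rents.

\section{4.~Auctions with Flatter Forfeits}

We now ask when a candidate is an equilibrium. Say that $\phi$ has \emph{slope at most $\beta$} if $\phi(b')-\phi(b)\le\beta(b'-b)$ whenever $0\le b<b'\le\bar v$, and define \emph{slope at least $\beta$} by the reverse inequality. Let
\[
s=u-D,\qquad P_\beta(t|x)=F(t|x)+\beta\big(1-F(t|x)\big),\qquad h_\beta(t)=\frac{(1-\beta)g(t)}{P_\beta(t|t)} .
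\]
We call $s(t)$ the \emph{stake}. It is what type $t$ gains by winning rather than losing when the highest rival has the same signal.

\begin{lemma}
For any candidate, $\alpha$ and $L$ are locally Lipschitz on $(0,1)$, and $s>0$ there. There is a locally bounded measurable function $h$ on $(0,1)$ such that, almost everywhere,
\begin{equation}\label{h}
D'=sh,\qquad \alpha'=s\,[g+(1-G)h],\qquad L'=s\,[g-Gh].
\end{equation}
The function $s(t)\exp(\int^th)$ is strictly increasing. Moreover, $L'\le\beta\alpha'$ is equivalent to $h\ge h_\beta$, and $L'\ge\beta\alpha'$ is equivalent to $h\le h_\beta$.
\end{lemma}
\begin{proof}
By eqs.~\eqref{lam} and \eqref{pay}, we have $G\dd\alpha+(1-G)\dd L=sg\dd t$ as measures. Both terms on the left are non-negative. Hence $s\ge0$, both functions are locally Lipschitz, and $|D'|\le sg/\min\{G,1-G\}$. We may therefore write $D'=sh$ with $h$ locally bounded, and solving for $\alpha'$ and $L'$ gives eq.~\eqref{h}. If $H$ is a primitive of $h$, then ${\rm d}(s\exp H)=\exp(H)\dd u$. So $s\exp H$ is non-negative and strictly increasing, which forces $s>0$. Finally, $\beta\alpha'-L'=sP_\beta(t|t)(h-h_\beta)$.
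\end{proof}

Let $M(t,x)=\partial_z\Pi(z,x)|_{z=t}$ be the marginal payoff from imitating a higher type. By eq.~\eqref{h}, for almost every $t$ and all $x$,
\begin{align}
M(t,x)&=[v(x,t)-D(t)]f(t|x)-\alpha'(t)F(t|x)-L'(t)[1-F(t|x)]\label{M1}\\
&=[v(x,t)-u(t)]f(t|x)+s(t)\,Q_h(t,x),\label{M2}
\end{align}
where
\begin{equation}\label{Q}
Q_h(t,x)=f(t|x)-g(t)-h(t)[F(t|x)-G(t)],\qquad
Q_{h_\beta}(t,x)=f(t|x)-g(t)\frac{P_\beta(t|x)}{P_\beta(t|t)} .
\end{equation}
Single-crossing arguments show that $M(t,x)$ has the sign of $x-t$. Equilibrium, however, constrains only the integrals of $M(\cdot,x)$ that start or end at $x$. The next theorem needs only these integral constraints.

\begin{theorem}
Let $0\le\beta<\infty$. Suppose the forfeit function $\phi_+$ has slope at least $\beta$ and the forfeit function $\phi_-$ has slope at most $\beta$. If $\phi_+$ has an increasing equilibrium, then so does $\phi_-$.
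\end{theorem}
\begin{proof}[Proof sketch]
The flatter forfeit has the smaller stake, and the two directions of deviation need different arguments. For a downward deviation from $x$ to $z$, the loss under $\phi_-$ is at least an integral of $M_+(\cdot,x)$ against a positive non-decreasing weight. That integral is a positive multiple of the loss from some downward deviation under $\phi_+$.

If an upward deviation is profitable under $\phi_-$, we choose one, from $x$ to $z$, that is extremal in a suitable sense. If $Q_{h_\beta}(\cdot,x)\ge0$ throughout $(x,z)$, the same deviation is profitable under $\phi_+$. Otherwise Lemma 1 splits it into two shorter deviations, which contradicts extremality. The full proof is in Appendix C.
\end{proof}

Revenue is thus ordered by the level of the forfeit, whereas existence is ordered by its slope. The distinction is needed: Appendix D shows that Theorem 4 becomes false if the slope conditions are replaced by $\phi_-\le\phi_+$.

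\section{5.~Auctions with Fractional and Punitive Forfeits}

Take $\phi(b)=\beta b$ with any $\beta\ge0$. Then $D=(1-\beta)e/P_\beta(t|t)$, so eq.~\eqref{pay} is linear. Its solution is
\begin{equation}\label{lin}
e_\beta(x)=\int_0^xu(y)g(y)\exp\left(-\int_y^x\frac{(1-\beta)\lambda(t)}{P_\beta(t|t)}\dd t\right)\dd y,\qquad \alpha_\beta(x)=\frac{e_\beta(x)}{P_\beta(x|x)} .
\end{equation}
For $\beta\le1$ this is a rewriting of the bidding function in \cite{KU}. Put $R_\beta=n\,\mathbb E[e_\beta(X_1)]$. Our main result is the following.

\begin{theorem}
There is a threshold $\beta^*\in[0,\infty]$, depending only on $v$ and the signal distribution, with the following properties for real $\beta\ge0$.
\begin{enumerate}
\item[(i)] If $\beta\le\beta^*$, every forfeit function of slope at most $\beta$ has exactly one increasing equilibrium, and its revenue is at most $R_\beta$. For $\phi(b)=\beta b$ this equilibrium is $\alpha_\beta$.
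\item[(ii)] If $\beta>\beta^*$, no forfeit function of slope at least $\beta$ has an increasing equilibrium. In any Bayes--Nash equilibrium of such an auction, the highest signal loses with positive probability.
\item[(iii)] On the range $\beta\le\beta^*$, each type's payment $e_\beta(x)$ is non-decreasing in $\beta$. The revenue $R_\beta$ is strictly increasing there unless the signals are independent.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal B$ be the set of $\beta$ for which $\alpha_\beta$ is an equilibrium, and let $\beta^*=\sup\mathcal B$. The first-price auction gives $0\in\mathcal B$ (see \cite{MW} or the start of Appendix C). By Theorem 4, $\mathcal B$ is an interval. Suppose $0<\beta^*<\infty$. Equation~\eqref{lin} gives $\alpha_\beta\to\alpha_{\beta^*}$ pointwise as $\beta\uparrow\beta^*$. The inequalities of Lemma 2(ii) pass to the limit, so $\beta^*\in\mathcal B$.

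Part (i) now follows from Theorem 4 with $\phi_+(b)=\beta b$, together with Lemma 2 and Theorem 3. Part (ii) follows from Theorem 4 with $\phi_-(b)=\beta b$ and from Lemma 2(iv). Part (iii) follows from Theorem 3.
\end{proof}

In particular, suppose only that the classic all-pay auction has an increasing equilibrium. Then so does every fractional forfeit, and revenue is monotone along the whole of $[0,1]$. The forfeits $\ln(1+b)$ and $\min\{b,c\}$, for $c>0$, then have increasing equilibria as well, and they raise no more than the all-pay auction. The exponential forfeit $\exp(b)-1$ of \cite{KU} has an increasing equilibrium if $\beta^*\ge\exp(\bar v)$, and only if $\beta^*\ge1$. Whenever it has one and the signals are not independent, it raises strictly more than the all-pay auction.

It remains to locate the threshold.

\begin{theorem}
The threshold has the following properties.
\begin{enumerate}
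\item[(i)] If $\beta\in[0,1]$ and $v(x,y)f(y|x)/P_\beta(y|x)$ is non-decreasing in $x$ for all $y\in(0,1)$, then $\beta^*\ge\beta$. In particular, the hypothesis of Theorem 1 gives $\beta^*\ge1$.
\item[(ii)] If $\partial_xv$ is continuous and $\partial_xv+v\,\partial_x\ln f$ is bounded below by a positive constant, then $\beta^*>1$.
\item[(iii)] For two bidders with signal density $\frac45(1+xy)$, every element of $[0,\infty]$ is the threshold for some $v$. The private values $v=3+x$ give $\beta^*=0$, and $v=x$ gives $\beta^*=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

The density in (iii) is the example used in \cite{KU}. With $v=3+x$, the function $\alpha_\beta$ is not an equilibrium for any $\beta>0$. The equilibrium statement \cite[Thm.~3]{KU} therefore needs a further hypothesis, and $\beta\le\beta^*$ is the exact one. For the same density, $v=x(2-x)$ violates the hypothesis of Theorem 1 and still has $\beta^*\ge1$, as we check in Appendix D.

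To summarize, suppose signals are not independent, and consider a seller who uses a proportional forfeit and wants the highest signal to win. This seller should set $\beta=\beta^*$ when the threshold is finite, and always gains from raising $\beta$ when it is infinite. Condition (ii) is a uniformly strict form of the Krishna--Morgan condition. Under it, some punitive forfeit $\beta>1$ strictly outperforms the classic all-pay auction.

\section{6.~Concluding Remarks}

In the symmetric affiliated model of Section 2, larger forfeits raise more revenue in increasing equilibrium, and steeper forfeits make such an equilibrium harder to sustain. For proportional forfeits these two effects meet at a single threshold, which may lie on either side of the classic all-pay auction.

Theorem 4 and the weak inequality in Theorem 3 use the signal distribution only through the regularity of $f$, eq.~\eqref{K} and Lemma 1. These also hold for the $k$th highest rival signal, which is again affiliated with $X_1$ \cite{MW}. Both results therefore extend to $k<n$ identical prizes awarded to the $k$ highest bidders, provided the corresponding $v$ satisfies our assumptions.

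Several questions remain. We have not described the equilibria above the threshold, and we have not found the best forfeit among all nonlinear ones. It would also be interesting to know whether a threshold exists for risk-averse or asymmetric bidders, or for forfeits that depend on a loser's rank.

\appendix
\section{Appendix A: Proof of Lemma 2}

\begin{proof}
(i) Let $\alpha$ be an increasing equilibrium and $z<x$. Neither type gains by imitating the other, so
\begin{align*}
e(x)-e(z)&\le\int_z^xv(x,y)f(y|x)\dd y+D(z)[F(z|x)-F(z|z)],\\
e(x)-e(z)&\ge\int_z^xv(z,y)f(y|z)\dd y+D(x)[F(x|x)-F(x|z)].
\end{align*}
Since $D$ is bounded, $e$ is Lipschitz. A jump of $\alpha$ at a point of $(0,1]$ would produce a jump of $e=G\alpha+(1-G)L$, because $G>0$ there and $L$ is non-decreasing. So $\alpha$ and $D$ are continuous. Dividing the two inequalities by $x-z$ and taking limits gives $e'=ug-\lambda D$. Type $0$ never wins and could bid zero, so $e(0)=L(0)=0$. This proves eq.~\eqref{pay}.

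A zero bid guarantees a non-negative payoff, so $G\alpha\le e\le G\bar v$ and hence $\alpha\le\bar v$. A bid above $\bar v$ earns at most zero under any forfeit function, so the values of $\phi$ there are irrelevant.

(ii) By continuity the inequalities extend to $z,x\in[0,1]$. A bid above $\alpha(1)$ is worse than $\alpha(1)$. A bid below $\alpha(0)$ earns at most $0=\Pi(0,x)$. All other bids have the form $\alpha(z)$.

(iii) Extend $\phi$ by zero to negative arguments. For $t\in(0,1]$ and $\eta\in\mathbb R$, let $b(t,\eta)$ be the unique solution of
\[
G(t)\,b+(1-G(t))\,\phi(b)=\eta,
\]
and put $\Delta(t,\eta)=b-\phi(b)$. For $t<1$, raising $\eta$ by $\epsilon$ raises each of $b$ and $\phi(b)$ by an amount between $0$ and $\epsilon/\min\{G,1-G\}$. By eq.~\eqref{lam}, $\lambda\Delta$ is therefore $K$-Lipschitz in $\eta$. It is continuous in $t\in(0,1)$ and vanishes at $\eta=0$. Picard iteration shows that
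\begin{equation}\label{ode}
e(x)=\int_0^x\big[u(t)g(t)-\lambda(t)\Delta(t,e(t))\big]\dd t
\end{equation}
has a unique continuous solution, and this solution is Lipschitz. Any candidate must equal $b(t,e(t))$ on $(0,1]$, which proves uniqueness.

Now let $\phi$ be Lipschitz and define $\alpha(t)=b(t,e(t))$ on $(0,1]$. Since $e'\ge-K|e|$ and $e(0)=0$, we have $e\ge0$ and $\alpha\ge0$. The left side of the equation defining $b$ has slope at least $G(t)$ in $b$, so $\alpha$ is locally Lipschitz on $(0,1]$. Almost everywhere $L'=m\alpha'$ with $m$ bounded and non-negative. Differentiating $e=G\alpha+(1-G)L$ gives
\[
\alpha'=\frac{sg}{G+m(1-G)},\qquad D'=sh,\qquad h=\frac{(1-m)g}{G+m(1-G)} .
\]
For a primitive $H$ of $h$ we have ${\rm d}(s\exp H)=\exp(H)\dd u$, so $s\exp H$ is strictly increasing.

Suppose $s(t_0)\le0$ for some $t_0\in(0,1)$. Then $D>u$ on $(0,t_0)$, and for $t$ in this interval
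\[
e(t)\le\int_0^tu\,(g-\lambda)=\int_0^tu\dd G=u(t)G(t)-\int_0^tG\dd u\le u(t)G(t).
\]
This contradicts $e=L+DG>uG$. Hence $s>0$ and $\alpha$ is strictly increasing. Setting $\alpha(0)=\alpha(0+)$ gives a candidate.

(iv) Let $b_i$ be the random bid of bidder $i$. The signal density is positive and bidders randomize independently. So the joint law of the pairs $(X_i,b_i)$ has the same null sets as the product of its marginals.

We claim that $b_i>b_j$ almost surely on $\{X_i>X_j\}$. Otherwise, with positive probability, $X_i>X_j$, $b_i\le b_j$, and all other signals lie below $X_j$. On that event bidder $i$ has the highest signal and loses with probability at least $1/2$, a contradiction.

Let $a_j(x)$ be the essential supremum of $b_j$ on $\{X_j<x\}$. This function is non-decreasing and left-continuous on $(0,1]$. For $i\ne j$, the claim and Fubini's theorem give $a_j(X_i)\le b_i\le a_i(X_i+)$ almost surely. Exchanging $i$ and $j$ shows that all the $a_j$ equal one function $\alpha$, and that $b_i=\alpha(X_i)$ almost surely. The claim also shows that $\alpha$ is strictly increasing.

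Almost every type plays a best response, so $\alpha\le\bar v$. Each $x>0$ is a limit from the left of such types. Since $\Pi(x,x)$ is left-continuous and the payoff from any fixed bid is continuous in $x$, type $x$ also plays a best response. For type $0$, set $\alpha(0)=\alpha(0+)$ and take the limit from the right.
\end{proof}

\section{Appendix B: Proof of Theorem 3}

\begin{proof}
Use $b_\pm$ and $\Delta_\pm$ from Appendix A, and note that $\Delta_\pm(t,\eta)=(b_\pm(t,\eta)-\eta)/(1-G(t))$. For $t\in(0,1)$ we have $b_+(t,e_+)=\alpha_+\in(0,\bar v]$ and
\[
G\alpha_++(1-G)\phi_-(\alpha_+)\le e_+ .
\]
Hence $b_-(t,e_+)\ge\alpha_+$, and so $\gamma:=\Delta_-(t,e_+)-\Delta_+(t,e_+)\ge0$. If $\phi_+>\phi_-$ on $(0,\bar v]$, then $\gamma>0$. By eq.~\eqref{ode}, the difference $d=e_+-e_-$ satisfies $d(0)=0$ and
\[
d'=\lambda\,[\Delta_-(t,e_-)-\Delta_+(t,e_+)]\ge-K|d|+\lambda\gamma .
\]
Gronwall's inequality gives $d\ge0$. If the revenues are equal, then $d\equiv0$, since $d$ is continuous and $X_1$ has a positive density. When $\gamma>0$ this forces $\lambda\equiv0$.

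It remains to show that $\lambda\equiv0$ implies independence. Fix $t\in(0,1)$. By Lemma 1, $\sigma(y)=\partial_x\ln f(y|x)|_{x=t}$ is non-decreasing. Its integrals against $f(\cdot|t)$ over $[0,t]$ and $[t,1]$ are $-\lambda(t)$ and $\lambda(t)$. Both vanish, so $\sigma\equiv0$.

Let $p(\omega|x)$ be the conditional density of the vector $\omega$ of rival signals, and let $\tau(\omega)=\partial_x\ln p(\omega|x)|_{x=t}$. This function is continuous, has mean zero under $p(\cdot|t)$, and is non-decreasing by affiliation. Its conditional mean given $Y_1=y$ is $\sigma(y)=0$. Letting $y\to0$ gives $\tau(0,\dots,0)=0$. Thus $\tau\ge0$, and so $\tau\equiv0$. As $t$ was arbitrary, $X_1$ is independent of the other signals. By symmetry, all the signals are independent.
\end{proof}

\section{Appendix C: Proof of Theorem 4}

We use Bonnet's form of the second mean value theorem. Let $\psi$ be integrable and $w\ge0$ monotone on $[a,b]$. Then for some $c\in[a,b]$, the integral $\int_a^bw\psi$ equals $w(b)\int_c^b\psi$ if $w$ is non-decreasing, and $w(a)\int_a^c\psi$ if $w$ is non-increasing. Comparing optimization problems by such monotone reweighting of marginal payoffs is an idea familiar from Quah \& Strulovici \cite{QS}.

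\begin{proof}
By Lemma 2(i) we may continue both forfeit functions above $\bar v$ with slope $\beta$. Then $\phi_-$ is Lipschitz and has a candidate $\alpha_-$. We verify the inequalities of Lemma 2(ii).

If $\beta=0$, then $\phi_-=0$ and $h_-=h_0$. By Lemma 1, both terms in eq.~\eqref{M2} have the weak sign of $x-t$, so $\alpha_-$ is an equilibrium. This is the argument of \cite{MW}. From now on let $\beta>0$. Lemma 3 gives
\begin{equation}\label{hh}
h_+\le h_\beta\le h_-\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 1: the stakes are ordered.} Let $\delta=D_--D_+=s_+-s_-$. By eqs.~\eqref{h} and \eqref{hh},
\[
\delta'+h_+\delta=s_-(h_--h_+)\ge0 .
\]
So $\delta(t)\exp(\int^th_+)$ is non-decreasing on $(0,1)$. Since $\alpha_+'\ge0$, we have $-g/(1-G)\le h_+\le h_\beta$, and thus $h_+$ is bounded near $0$. Also $L_\pm(0)=0$ and $\beta\alpha_+(0)\le L_+(0)$, so $\delta(0)=\alpha_-(0)\ge0$. Therefore
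\begin{equation}\label{ss}
\delta\ge0,\qquad\text{that is,}\qquad 0<s_-\le s_+\quad\text{on }(0,1).
\end{equation}
This step uses only that $\alpha_+$ and $\alpha_-$ are candidates.

\emph{Step 2: downward deviations.} Fix $0<z<x<1$. For any Lipschitz function $D$ on $[z,x]$, define
\[
\mathcal M[D](t)=[v(x,t)-D(t)]f(t|x)-[u(t)-D(t)]g(t)-D'(t)[F(t|x)-G(t)].
\]
By eq.~\eqref{M2}, $\mathcal M[D_\pm]=M_\pm(\cdot,x)$. Since $G'=g-\lambda$, we can also write
\begin{equation}\label{parts}
\mathcal M[D](t)=v(x,t)f(t|x)-u(t)g(t)+\lambda(t)D(t)-\frac{\rm d}{{\rm d}t}\Big(D(t)[F(t|x)-G(t)]\Big).
\end{equation}
Introduce the intermediate function
\[
\tilde D(t)=D_+(t)+\delta(z)\exp\Big(-\int_z^th_+\Big).
\]
It satisfies $\tilde D'=(u-\tilde D)h_+$ and $\tilde D(z)=D_-(z)$. The monotonicity found in Step 1 gives $\tilde D\le D_-$ on $[z,x]$.

Apply eq.~\eqref{parts} to $D_-$ and $\tilde D$, subtract, and integrate. The boundary term vanishes at $z$ because the two functions agree there, and at $x$ because $F(x|x)=G(x)$. Hence
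\begin{equation}\label{d1}
\int_z^x\big(\mathcal M[D_-]-\mathcal M[\tilde D]\big)\dd t=\int_z^x\lambda\,(D_--\tilde D)\dd t\ge0 .
\end{equation}
Next set
\[
w(t)=\frac{u(t)-\tilde D(t)}{s_+(t)}=1-\frac{\delta(z)}{s_+(t)\exp(\int_z^th_+)} .
\]
By Lemma 3 and eq.~\eqref{ss}, $w$ is non-decreasing and at most $1$. It is positive because $w(z)=s_-(z)/s_+(z)$. Since $v(x,t)\ge u(t)$ for $t\le x$,
\[
\mathcal M[\tilde D](t)=[v(x,t)-u(t)]f(t|x)+w(t)s_+(t)Q_{h_+}(t,x)\ge w(t)M_+(t,x).
\]
Combining this with eq.~\eqref{d1} and Bonnet's theorem, we find $z'\in[z,x]$ with
\[
\Pi_-(x,x)-\Pi_-(z,x)\ge\int_z^xw(t)M_+(t,x)\dd t=w(x)\big[\Pi_+(x,x)-\Pi_+(z',x)\big]\ge0 .
\]

\emph{Step 3: upward deviations.} For $x\le z$, let
\[
\Gamma(x,z)=\Pi_-(z,x)-\Pi_-(x,x)=\int_x^zM_-(y,x)\dd y .
\]
Suppose that $\Gamma(x_0,z_0)>0$ for some $0<x_0<z_0<1$. On the triangle $x_0\le x<z\le z_0$, consider
\[
J(x,z)=\frac{\exp(Kx)\,\Gamma(x,z)}{z-x}.
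\]
Since $h_-$ is bounded on $[x_0,z_0]$, eq.~\eqref{M2} shows that $M_-(y,x)\to0$ uniformly as $y-x\to0$. So $J$ extends continuously by zero to the diagonal. It attains a maximum $\theta>0$, and the maximizers form a compact set that misses the diagonal. Choose a maximizer $(x,z)$ with $z-x$ as small as possible. There are two cases.

\emph{Case 1: $Q_{h_\beta}(t,x)\ge0$ for all $t\in(x,z)$.} For $t>x$ we have $F(t|x)\ge G(t)$, so $Q_h(t,x)$ is non-increasing in $h$. By eqs.~\eqref{hh} and \eqref{ss},
\[
s_+Q_{h_+}\ge s_+Q_{h_\beta}\ge s_-Q_{h_\beta}\ge s_-Q_{h_-}.
\]
Thus $M_+(t,x)\ge M_-(t,x)$ for almost every $t\in(x,z)$. It follows that $\Pi_+(z,x)-\Pi_+(x,x)\ge\Gamma(x,z)>0$, which is impossible because $\alpha_+$ is an equilibrium.

\emph{Case 2: $Q_{h_\beta}(t,x)<0$ for some $t\in(x,z)$.} Let $\rho(y)=f(y|x)/f(y|t)$, which is positive and non-increasing by Lemma 1. Define
\begin{align*}
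A(y)&=F(y|x)-\rho(y)F(y|t)=\int_0^y[\rho(r)-\rho(y)]f(r|t)\dd r,\\
B(y)&=1-F(y|x)-\rho(y)[1-F(y|t)]=-\int_y^1[\rho(y)-\rho(r)]f(r|t)\dd r .
\end{align*}
The integral forms show that $A\ge0\ge B$ and that both functions are non-decreasing. By eq.~\eqref{Q}, the assumption of this case says that
\[
A(t)+\beta B(t)=P_\beta(t|x)-\rho(t)P_\beta(t|t)>0 .
\]
So $A+\beta B>0$ on $[t,z]$. Using eq.~\eqref{M1} and $L_-'\le\beta\alpha_-'$, we obtain for almost every $y\in[t,z]$
\begin{align*}
\rho(y)M_-(y,t)-M_-(y,x)&=[v(t,y)-v(x,y)]f(y|x)+\alpha_-'(y)A(y)+L_-'(y)B(y)\\
&\ge\alpha_-'(y)[A(y)+\beta B(y)]\ge0 .
\end{align*}
By Bonnet's theorem there is $z'\in[t,z]$ with
\[
\int_t^zM_-(y,x)\dd y\le\rho(t)\,\Gamma(t,z')\le\rho(t)\exp(-Kt)\,\theta\,(z-t)\le\exp(-Kx)\,\theta\,(z-t).
\]
The second inequality uses $J\le\theta$, and the third uses eq.~\eqref{K}. The pair $(x,t)$ is shorter than $(x,z)$, so it is not a maximizer, and $\Gamma(x,t)<\exp(-Kx)\,\theta\,(t-x)$. Adding the two bounds gives $J(x,z)<\theta$, a contradiction.

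Neither case can occur, so no upward deviation is profitable. Together with Step 2, this shows that $\alpha_-$ is an equilibrium.
\end{proof}

\section{Appendix D: Proof of Theorem 6 and two further examples}

For $\phi(b)=\beta b$, eq.~\eqref{M1} and $M(t,t)=0$ give
\begin{equation}\label{Phi}
M(t,x)=P_\beta(t|x)\,[\Phi(t,x)-\Phi(t,t)],\qquad \Phi(t,x)=\frac{[v(x,t)-D_\beta(t)]f(t|x)}{P_\beta(t|x)} .
\end{equation}
So $\beta\le\beta^*$ whenever $\Phi(t,x)-\Phi(t,t)$ has the weak sign of $x-t$. If $\partial_xv$ is continuous, then $\partial_x\Phi$ has the sign of
\[
Z_\beta(t,x)=\partial_xv(x,t)+[v(x,t)-D_\beta(t)]\,q_\beta(t,x),\qquad q_\beta(t,x)=\partial_x\ln\frac{f(t|x)}{P_\beta(t|x)} .
\]
This yields two tests. If $Z_\beta\ge0$ everywhere, then $\beta\le\beta^*$. If $Z_\beta(t_0,t_0)<0$ for some $t_0\in(0,1)$, then $M(t,x)>0$ for all $x<t$ near $t_0$. A small upward deviation is then profitable, so $\beta>\beta^*$.

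\begin{proof}[Proof of Theorem 6]
(i) Here $D_\beta\ge0$. On the set of $x$ with $v(x,t)>D_\beta(t)$, which contains $[t,1]$, the function $\Phi=(1-D_\beta/v)\,vf/P_\beta$ is a product of non-negative non-decreasing functions of $x$. For the remaining $x$ we have $\Phi(t,x)\le0<\Phi(t,t)$. The sign condition therefore holds.

(ii) As $\beta\to1$, eq.~\eqref{lin} gives $D_\beta\to0$ uniformly. Also $q_\beta\to\partial_x\ln f$ uniformly, and this limit is bounded by $K$. So $Z_\beta\to Z_1$ uniformly. By hypothesis $Z_1$ is bounded below by a positive constant, and hence $Z_\beta>0$ for some $\beta>1$.

(iii) For this density,
\[
f(t|x)=\frac{2(1+xt)}{2+x},\qquad 1-F(t|x)=\frac{(1-t)(2+x+xt)}{2+x},\qquad \lambda(t)=\frac{2t(1-t)}{(2+t)^2}.
\]
For every $\beta>0$, the function $q_\beta$ is smooth on $[0,1]^2$, with $q_\beta(0,0)=-1/2$, and $D_\beta(0)=0$.

\emph{Threshold zero.} With $v=3+x$, we have $Z_\beta(t,t)\to1-3/2<0$ as $t\to0$, for every $\beta>0$. Hence $\beta^*=0$.

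\emph{Infinite threshold.} Take $v=x$ and $\beta\ge1$, so that $D_\beta\le0$ and $P_\beta=1+(\beta-1)(1-F)$. Then $(\beta-1)/P_\beta\le1/(1-F)$, and so
\[
q_\beta(t,x)\ge\partial_x\ln\frac{f(t|x)}{1-F(t|x)}=-\frac{1-t}{(1+xt)(2+x+xt)}\ge-\frac{1-t}{2}.
\]
We also have $1-G\ge1-t$, $\lambda/(1-G)\le1/4$ and $g\le4/3$. Equation~\eqref{lin} then gives $e_\beta\le\frac23\exp(1/4)<1$. Thus $|D_\beta|\le e_\beta/(1-G)\le1/(1-t)$, and
\[
Z_\beta\ge1-\tfrac12(1-t)\,(x+|D_\beta|)\ge0 .
\]
Hence $\beta^*=\infty$.

\emph{Threshold $\beta_0\in(0,\infty)$.} Write $q=q_{\beta_0}$ and $h=h_{\beta_0}$. For a constant $N$, define
\[
T(t,x)=\exp\Big(\int_t^x\max\{-q(t,\xi),0\}\dd\xi\Big),\qquad
v(x,t)=\int_0^t\exp(Nr)h(r)\dd r+\exp(Nt)\,T(t,x).
\]
The derivative $\partial_xv$ is continuous and non-negative. The function $T$ is Lipschitz and bounded away from zero, and $h$ is bounded. For large $N$ we therefore have $\partial_tv=\exp(Nt)(h+NT+\partial_tT)>0$ almost everywhere. Since $v(0,0)=1$, the values $V_1=v(X_1,X_2)$ and $V_2=v(X_2,X_1)$ satisfy the assumptions of Section 2.

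The function $\int_0^t\exp(Nr)h(r)\dd r$ solves $D'=(u-D)h$ with $D(0)=0$, so it equals $D_{\beta_0}$. Hence $s_{\beta_0}=\exp(Nt)$ and
\[
Z_{\beta_0}=\exp(Nt)\,T\max\{q,0\}\ge0 ,
\]
which gives $\beta^*\ge\beta_0$.

Now let $\beta>\beta_0$, and choose $t_0\in(0,1)$ with $q(t_0,t_0)<0$. On the diagonal, $q_\beta=\partial_x\ln f+\lambda(1-\beta)/P_\beta$. This is strictly decreasing in $\beta$, because $\lambda(t_0)>0$ and $\partial_\beta[(1-\beta)/P_\beta]=-P_\beta^{-2}$. Step 1 of Appendix C gives $s_\beta\ge s_{\beta_0}$. At $(t_0,t_0)$ we conclude that
\[
Z_\beta=-s_{\beta_0}q+s_\beta q_\beta<0 .
\]
So $\beta>\beta^*$, and therefore $\beta^*=\beta_0$.
\end{proof}

\emph{The Krishna--Morgan condition is not necessary.} Keep the same density, and take $v=x(2-x)$ and $\beta=1$. Then $\Phi(t,x)=v(x,t)f(t|x)$, and
\[
\partial_x\ln\Phi=\frac{2-2x}{x(2-x)}+\frac{2t-1}{(1+xt)(2+x)} .
\]
This is negative at $x=1$ when $t<1/2$, so the hypothesis of Theorem 1 fails. It is non-negative whenever $t\ge1/2$ or $x\le1/2$. For $t<1/2<x$, the bound $x(2-x)/(2+x)\ge3/10$ gives $\Phi(t,x)\ge\Phi(t,1/2)\ge\Phi(t,t)$. The sign condition after eq.~\eqref{Phi} therefore holds, and $\beta^*\ge1$.

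\emph{A pointwise smaller forfeit can destroy the equilibrium.} Take the valuation with threshold $\beta_0$ and the point $t_0$ constructed above, and put $b_0=\alpha_{\beta_0}(t_0)$. Let $\phi(b)=\beta_0b$ outside $[b_0,b_0+2\epsilon]$. Let $\phi$ be constant on the first half of this interval and have slope $2\beta_0$ on the second half. Then $\phi(b)\le\beta_0b$ everywhere.

By uniqueness for eq.~\eqref{ode}, the candidate for $\phi$ equals $\alpha_{\beta_0}$ on $[0,t_0]$. While its bid lies in $[b_0,b_0+2\epsilon]$, we have $D=D_{\beta_0}(t_0)+O(\epsilon)$. So $\alpha'\ge sg/\max\{1,2\beta_0\}$ is bounded away from zero there, uniformly for small $\epsilon$. The steep half is thus used by an interval of types within $O(\epsilon)$ of $t_0$.

For these types eq.~\eqref{Phi} holds with $\beta=2\beta_0$ and with $D$ in place of $D_\beta$. As $\epsilon\to0$, the corresponding $Z(t,t)$ tends to
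\[
s_{\beta_0}(t_0)\,\big[q_{2\beta_0}(t_0,t_0)-q(t_0,t_0)\big]<0 .
\]
For small $\epsilon$ an upward deviation is therefore profitable, and $\phi$ has no increasing equilibrium.

\end{document}
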